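\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bfone}{\mathbf{1}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\Env}{\operatorname{Env}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Strategy-proof rental harmony]{Limits of strategy-proof rental harmony with roommates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Azrieli and Shmaya proved that rooms with given capacities can be priced and assigned without envy, even when preferences depend on the whole price vector. We study how much of this survives when preferences are private. Agents have Lipschitz expected utilities over pairs of a price vector and a room, like free rooms, and dislike by a fixed margin a room that bears the entire rent. We show that the smallest expected number of envious agents that a strategy-proof mechanism can guarantee is exactly the capacity of the smallest room, so that no mechanism improves on one that ignores the reports. The amount of envy behaves differently. For a fixed Lipschitz constant and a fixed number of rooms, each holding at least a fixed fraction of the $n$ agents, the best guarantee on expected total envy lies between $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$. For deterministic mechanisms it is linear in $n$.
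\end{abstract}

\maketitle

\section{Introduction}

Two basic requirements of an allocation procedure are \emph{envy-freeness}, which says that no agent prefers another agent's share to her own, and \emph{strategy-proofness}, which says that no agent gains by misreporting her preferences. In this note we measure how much of the first must be given up to obtain the second in the rent division model of Azrieli and Shmaya~\cite{AS}.

In that model $n$ agents rent a house whose rooms have given capacities. An outcome is a division of the rent among the rooms together with an assignment of the agents. A room may stand for any good that is supplied in several units, so a house with few rooms and many roommates is a large market. Extending a theorem of Su~\cite{Su}, Azrieli and Shmaya show that an envy-free outcome exists whenever preferences are continuous and agents like free rooms. An agent's favorite room may depend on all the prices, for instance because prices signal quality or indicate who her neighbors will be. Further existence results for preferences of this kind appear in \cite{FHM,SH,SHS,Velez}. Azrieli and Shmaya leave open what can be implemented when preferences are private information \cite[Section 4.3]{AS}. The question requires agents to compare outcomes with different prices, and so we work with preferences over pairs of a price vector and a room, as outlined in \cite[Section 4.2]{AS}.

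Much is known when each agent cares only about her own room and its price. If the prices need not add up to a given rent, the minimal market clearing prices yield a mechanism that is both envy-free and strategy-proof~\cite{DG}. With a given rent the two requirements are incompatible~\cite{ADG,TT}. Such an impossibility does not say how large the conflict is, and in large markets one expects it to be small. Envy-free mechanisms with finitely many types are approximately strategy-proof in the sense of~\cite{AB}, and in exchange economies one can remove the incentive to move prices by letting each agent trade at prices computed from the reports of the others~\cite{CH,Kov}.

This last device is not available here. There is one price vector, and every agent may care about all of it. It is thus a public decision, and a report about rooms is also a vote on that decision.

The closest results that we know of concern public decisions in large populations. Nissim, Smorodinsky and Tennenholtz~\cite{NST} combine the exponential mechanism of McSherry and Talwar~\cite{MT} with a rarely used stage that punishes misreports. They obtain exact strategy-proofness at a loss of $O(\sqrt{\log n/n})$ per agent. Their general theorem assumes finite sets of types and alternatives, and that any two types react differently to some alternative. Our types form an infinite-dimensional set, and two of them may choose the same rooms at all prices while ranking the prices differently. Cummings, Kearns, Roth and Wu~\cite{CKRW} allow arbitrary Lipschitz utilities in the related setting of aggregative games, but there truth-telling is only approximately optimal, with an error of order $n^{-1/3}$ up to logarithms.

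We prove three results. In all of them utilities are Lipschitz in prices, agents like free rooms and dislike by a fixed margin a room that bears the entire rent, and lotteries are evaluated by expected utility. As in \cite{AS}, monotonicity in prices is not assumed.

First, we count envious agents. A mechanism can ignore the reports and charge the whole rent to the smallest room, in which case only the occupants of that room are envious. We show that in the worst case no strategy-proof mechanism does better, whatever the capacities are. With two rooms of equal size, for example, it cannot be guaranteed that fewer than half of the agents are envious, however large the market is.

Second, we take the intensity of envy into account. If the number of rooms is fixed and each holds at least a fixed fraction of the agents, then every strategy-proof mechanism has expected total envy $\Omega(\sqrt n)$ at some profile, and every deterministic one has total envy $\Omega(n)$. The example is a `battle of the sexes' over the price, played by two groups of agents who can pretend to care about rooms.

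Third, we show that in such houses the exponent $1/2$ is the right one: There is an exactly strategy-proof mechanism with expected total envy $O(\sqrt n\log n)$ at every profile. It always fills the rooms exactly and collects exactly the rent. It borrows the exponential weights of \cite{MT}, the rarely used second stage of \cite{NST}, random sampling of agents as in \cite{GHKSW}, and the link between incentives and convex functions \cite{Rochet}. The new ingredient is a vote on the price in which an agent's weight reflects how much her report about rooms can move the price. Roughly speaking, an agent who could shift the price by lying is offered a cheaper way to shift it by telling the truth. Since only agents near indifference between rooms have such influence, and they share it, the weights have a bounded sum.

Section \ref{sec-main} contains the model, the three theorems and their proofs, except for one computation that is left to Appendix \ref{app-convex}. Section \ref{sec-var} treats cake cutting and the role of the fixed margin. Section \ref{sec-final} collects some remarks and open questions.

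\section{Theorems and proofs}\label{sec-main}

The set of \emph{agents} is $N=\{1,\ldots,n\}$ and the set of \emph{rooms} is $R=\{1,\ldots,k\}$, with $k\ge2$. Room $r$ has a positive integer \emph{capacity} $c[r]$, where $\sum_r c[r]=n$, and $\cmin=\min_r c[r]$. An \emph{outcome} is a pair $(p,f)$, where $p$ belongs to the simplex $\Delta(R)$ of non-negative price vectors that sum to $1$, and $f:N\to R$ sends exactly $c[r]$ agents to each room $r$. We write $v_r$ for the price vector with $v_r[r]=1$, $\|\cdot\|$ for the maximum norm, and $a^+=\max\{a,0\}$.

Fix a constant $K\ge6$. A \emph{type} is a function $u:\Delta(R)\times R\to\RR$ such that

\medskip
\noindent (U1) $|u(p,r)-u(q,r)|\le K\|p-q\|$ for all $p,q,r$.\\
(U2) If $p[r]=0$ then $u(p,r)\ge u(p,s)$ for all $s$.\\
(U3) $u(v_r,r)\le u(v_r,s)-1$ whenever $s\ne r$.
\medskip

Assumptions (U1) and (U2) imply that the sets $\arg\max_r u(p,r)$ satisfy the hypotheses of the existence theorem of \cite{AS} (see Appendix \ref{app-tools}), so every profile of types admits an envy-free outcome. Assumption (U3) says that money matters. Together with (U1) it pins down the unit of utility up to a bounded factor.

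At a profile $(u_1,\ldots,u_n)$ and an outcome $(p,f)$, the \emph{envy} of agent $i$ is
\[\max_r u_i(p,r)-u_i(p,f(i)).\]
She is \emph{envious} if this number is positive. The \emph{total envy} $\Env$ is the sum of these numbers over all agents. A \emph{mechanism} maps each profile of reported types to a lottery over outcomes. It is \emph{strategy-proof} if, for every agent $i$, every type $u_i$ and all reports of the others, the report $u_i$ maximizes the expectation of $u_i(p,f(i))$. Envy is always evaluated at truthful reports.

\subsection{The number of envious agents}

\begin{theorem}\label{thm-count}
Under assumptions (U1), (U2) and (U3), for every strategy-proof mechanism and every $\varepsilon>0$ there is a profile at which the expected number of envious agents exceeds $\cmin-\varepsilon$. On the other hand, there is a strategy-proof mechanism that never leaves more than $\cmin$ agents envious.
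\end{theorem}

\begin{proof}
For the second statement, always choose the same outcome $(v_r,f)$, where $c[r]=\cmin$. By (U2) no agent outside room $r$ is envious.

The first statement follows from the next claim, which says that a mechanism cannot locate the prices at which agents are indifferent between rooms if they care much more about prices than about rooms.

\begin{claim}\label{claim-miss}
Let $Z_1,\ldots,Z_J$ be non-empty closed subsets of $\Delta(R)$ such that no point lies in more than $L$ of them. Let $b,g_1,\ldots,g_J$ be functions on $\Delta(R)\times R$ with $|g_j-g_1|\le1$. Suppose that $b+w+\delta g_j$ is a type for every $j$, every $\delta\in(0,1]$ and every $1$-Lipschitz function $w$ of $p$ alone. Then for every strategy-proof mechanism there are $j$, $\delta$ and a profile of such types $(b+w_i+\delta g_j)_{i\in N}$ at which $\Pr(p\in Z_j)\le (L+1)/J$.
\end{claim}

\begin{proof}
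By compactness there is $\eta\in(0,1]$ such that no point is within distance $\eta$ of more than $L$ of the sets. Let $\psi_j(p)=(1-\dist(p,Z_j)/\eta)^+$, so that $\sum_j\psi_j\le L$. Put $M=2nJ$ and $\delta=\eta/(2JM^2)$, and for $\theta\in[0,1]^J$ consider the types
\[u^{\theta,j}=b+\frac{\eta}{J}\sum_{l=1}^J\theta[l]\psi_l+\delta g_j .\]

Suppose that, for fixed reports of the others, the reports $u$ and $u'$ of some agent lead to lotteries $P$ and $P'$ over her pair $(p,r)$. Adding the two incentive constraints gives
\begin{equation}\label{eq-mon}
\EE_P(u-u')\ge \EE_{P'}(u-u').
\end{equation}
Take $u=u^{\theta+\bfone_j/M,\,1}$ and $u'=u^{\theta,j}$, where $\bfone_j$ is the $j$th unit vector. Then $u-u'=\frac{\eta}{JM}\psi_j+\delta(g_1-g_j)$, and (\ref{eq-mon}) yields
\begin{equation}\label{eq-step}
\EE_{P'}\psi_j\le \EE_P\psi_j+1/M.
\end{equation}

Draw $\theta_1,\ldots,\theta_n$ independently and uniformly from $\{0,\frac1M,\ldots,\frac{M-1}M\}^J$, and take expectations over these draws as well. There is $j$ such that $\EE\psi_j\le L/J$ at the random profile $(u^{\theta_i,1})_i$. Adding $\bfone_j/M$ to every $\theta_i$ changes their joint distribution by at most $n/M$ in total variation, so $\EE\psi_j\le L/J+n/M$ at $(u^{\theta_i+\bfone_j/M,\,1})_i$. Applying (\ref{eq-step}) to one agent at a time, we get $\EE\psi_j\le L/J+2n/M=(L+1)/J$ at $(u^{\theta_i,j})_i$. This inequality holds for some realization of the draws, and $\psi_j=1$ on $Z_j$.
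\end{proof}

Choose distinct points $z_1,\ldots,z_J\in\Delta(R)$ with all coordinates in $(0,3/4)$, and let $\zeta$ be the smallest of all these coordinates. The hypotheses of Claim \ref{claim-miss} hold with $Z_j=\{z_j\}$, $L=1$, $g_j(p,r)=-\zeta p[r]/z_j[r]$ and
\begin{equation}\label{eq-b}
b(p,r)=-(4p[r]-3)^+ .
\end{equation}
At the resulting profile all agents rank the rooms according to $b+\delta g_j$. We check that this ranking is not a complete tie when $p\ne z_j$. If no price exceeds $3/4$ then $b(p,\cdot)=0$, and $g_j(p,\cdot)$ is constant only at $p=z_j$. If $p[r]>3/4$ then $p[r]>z_j[r]$, and any room $s$ with $p[s]<z_j[s]$ is strictly better than $r$. Thus, unless $p=z_j$, there is a room all of whose occupants are envious. The expected number of envious agents is at least $(1-2/J)\cmin$, and $J$ is arbitrary.
\end{proof}

\subsection{The amount of envy}

The envy produced in the last proof may be tiny. The next theorem shows that a substantial amount is unavoidable as well.

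\begin{theorem}\label{thm-lower}
Assume (U1), (U2), (U3) and $\cmin\ge25$. For every strategy-proof mechanism:
\begin{enumerate}
\item[(a)] there is a profile at which $\EE\Env\ge\sqrt{\cmin}/(400k)$;
\item[(b)] there is a profile at which $\Env\ge\cmin/(1100k)$ with positive probability.
\end{enumerate}
In particular, a deterministic strategy-proof mechanism has total envy at least $\cmin/(1100k)$ at some profile.
\end{theorem}

\begin{proof}
Write $t=p[1]$ and let $b$ be as in (\ref{eq-b}). For $\theta\in\{\frac13,\frac12,\frac23\}$, the type with \emph{threshold} $\theta$ is
\[u(p,1)=b(p,1)-\frac{(1-\theta)t}{k-1},\qquad u(p,r)=b(p,r)-\theta p[r]\quad(r\ne1).\]
Apart from the term $b$, its utility for room $1$ exceeds its utility for another room of price $(1-t)/(k-1)$ by $(\theta-t)/(k-1)$. Next, let
\[\sigma_+=\min\{(t-\tfrac12)^+,\tfrac16\},\qquad \sigma_-=\min\{(\tfrac12-t)^+,\tfrac16\},\]
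\[w_X=2\sigma_++\sigma_-,\qquad w_Y=\sigma_++2\sigma_- .\]
We call $b+w_X$ and $b+w_Y$ the \emph{flexible} types. Both want $t$ to be far from $1/2$, but they disagree about the direction. All five functions satisfy (U1), (U2) and (U3).

Fix an integer $h$ with $1\le h\le\cmin/5$ and two disjoint groups $X,Y$ of $2h$ agents each. Of the remaining agents, $c[1]-3h$ have threshold $2/3$, $2h$ have threshold $1/2$, and $n-c[1]-3h$ have threshold $1/3$. In a \emph{test profile} each member of $X$ and $Y$ has either a threshold type or the flexible type of her group. Every room then contains at least $\cmin-4h\ge h$ agents with threshold types.

\begin{claim}\label{claim-envy}
The following hold for every test profile, every outcome and every $\theta\in\{\frac13,\frac12,\frac23\}$.
\begin{enumerate}
\item[(i)] If $p[r]>3/4$ then $\Env\ge(\cmin-4h)\left(|b(p,r)|+\frac1{12k}\right)$.
\item[(ii)] If at least $c[1]+h$ agents have thresholds $\ge\theta$ then $\Env\ge\frac{h}{3k}(\theta-t)^+$.
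\item[(iii)] If at least $n-c[1]+h$ agents have thresholds $\le\theta$ then $\Env\ge\frac{h}{3k}(t-\theta)^+$.
\end{enumerate}
\end{claim}

\begin{proof}
Consider an occupant of room $1$ with threshold $\theta'<t$. The cheapest other room costs at most $(1-t)/(k-1)<3/4$, so her envy is at least $|b(p,1)|+(t-\theta')/(k-1)$. This proves (i) for $r=1$. It also proves (iii), since at least $h$ of the agents mentioned there are in room $1$. If $p[r]>3/4$ for some $r\neq1$ then $t<1/4$, and an occupant of $r$ with a threshold type prefers room $1$ by at least $|b(p,r)|+\frac13\cdot\frac34-\frac23\cdot\frac14$. This completes (i).

For (ii) assume $t<\theta$, and let $a$ be the difference between the highest and lowest prices of the rooms other than $1$. The occupants of the most expensive of these rooms show that $\Env\ge ha/3$. At least $h$ agents with thresholds $\ge\theta$ are outside room $1$, in rooms that cost at least $(1-t)/(k-1)-a$. Since $b(p,1)=0$,
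\[\Env\ge h\left(\frac{\theta-t}{k-1}-\frac{2a}3\right)\ge \frac{h(\theta-t)}{k-1}-2\Env.\qedhere\]
\end{proof}

Let $D$ be the maximum of $\EE\Env$ over the test profiles, let $\beta$ be the maximum of $\EE\max_r|b(p,r)|$ over them, and put $\varepsilon=3kD/h$. Suppose that in a test profile one member of $Y$ changes to her flexible type. By strategy-proofness the expectation of $b+w_Y$ at her room does not go down. Since $b\le0$, it follows that $\EE w_Y$ goes down by at most $\beta$. The same holds for $X$ and $w_X$.

Start with the profile in which all members of $X$ and $Y$ have threshold $2/3$. By (ii), $\EE(2/3-t)^+\le\varepsilon$, so $\EE w_Y\ge\EE\sigma_+\ge1/6-\varepsilon$. Make the members of $Y$ flexible one at a time. We reach a profile with $\EE w_Y\ge1/6-\varepsilon-2h\beta$. In this profile $c[1]+h$ agents still have thresholds $\ge1/2$, so $\EE\sigma_-\le\varepsilon$ by (ii). Hence
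\[\EE w_X=2\EE w_Y-3\EE\sigma_-\ge\tfrac13-5\varepsilon-4h\beta .\]
Now make the members of $X$ flexible one at a time. At the profile where both groups are flexible we obtain $\EE w_X\ge\frac13-5\varepsilon-6h\beta$.

The same profile is reached by starting with threshold $1/3$ in both groups and changing first $X$ and then $Y$. The same computation, with (iii) in place of (ii), gives $\EE w_Y\ge\frac13-5\varepsilon-6h\beta$. But $w_X+w_Y=3(\sigma_++\sigma_-)\le1/2$ everywhere. Therefore
\begin{equation}\label{eq-key}
\frac{30kD}{h}+12h\beta\ge\frac16 .
\end{equation}

For (a) take $h=\lfloor\sqrt{\cmin}\rfloor$, so that $\frac56\sqrt{\cmin}\le h\le\cmin/5$. By (i), $\beta\le5D/\cmin$. Then (\ref{eq-key}) gives $(36k+60)D\ge\sqrt{\cmin}/6$, and so $D\ge\sqrt{\cmin}/(396k)$.

For (b) take $h=\lfloor\cmin/5\rfloor\ge\cmin/6$, and suppose that $\Env<\cmin/(1100k)$ almost surely at every test profile. By (i), almost surely no price exceeds $3/4$, so $\beta=0$. Then (\ref{eq-key}) gives $D\ge\cmin/(1080k)$, a contradiction.
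\end{proof}

\subsection{A mechanism that nearly attains the bound}

\begin{theorem}\label{thm-upper}
Assume (U1), (U2) and (U3). For every $\rho>0$ there is a constant $C=C(k,K,\rho)$ such that, whenever $\cmin\ge\rho n$, some strategy-proof mechanism satisfies $\EE\Env\le C\sqrt n\log n$ at every profile.
\end{theorem}

\begin{proof}
We first build a \emph{main stage} that would be strategy-proof if agents could be charged small fees in units of utility. We then collect the fees through a \emph{settlement stage}, which replaces the main stage with small probability and uses only ordinary outcomes. Constants in $O(\cdot)$ depend only on $k$, $K$ and $\rho$.

Comparing with a price vector at which $r$ is free shows that $u(p,s)-u(p,r)\le2K$ for every type. Thus $\Env\le2Kn$ always, and we may assume that $n$ is large. By (U2) and (U3) we can apply a positive affine transformation to each type so that
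\begin{equation}\label{eq-norm}
u(v_1,1)=-1,\qquad u(v_1,r)=0\quad(r\ne1).
\end{equation}
This preserves incentives, (U1) and (U2), and divides envy by a number between $1$ and $2K$. From now on all types and reports are normalized in this way, so they are bounded in absolute value by $B=K+1$. We write $u(p)$ for the vector $u(p,\cdot)$.

\medskip
\noindent\emph{The committee and the tolls.}
Let $d[r]=\lfloor\rho c[r]\rfloor\ge1$ and $m=\sum_rd[r]$. Then $\rho n-k\le m\le\cmin\le n/2$ and $\|d/m-c/n\|=O(1/n)$. The mechanism draws a uniformly random \emph{committee} $A$ of $m$ agents. The other agents are \emph{outsiders}. Let $G$ be the set of price vectors whose coordinates are multiples of $1/n$, and put
\[\tau=\Lambda/\sqrt m,\qquad \varepsilon=\tau\log n,\]
where $\Lambda\ge1$ is the constant of Claim \ref{claim-convex} below. As $n$ is large, $2K/n\le\tau\le1$. For $z\in\RR^R$ let
\[\varphi(z)=\tau\log\sum_re^{z[r]/\tau},\qquad x(z)=\nabla\varphi(z).\]
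Then $\varphi$ is convex, $0\le\varphi(z)-\max_rz[r]\le\tau\log k$, and $x(z)$ is the probability vector with coordinates $e^{(z[r]-\varphi(z))/\tau}$.

For $p\in G$, let the vector of \emph{tolls} $\pi_p$ be the minimizer of the strongly convex function
\[\pi\mapsto\sum_{j\in A}\varphi(u_j(p)-\pi)+d\cdot\pi+\frac m2\,\pi\cdot\pi ,\]
and write $x_{jp}=x(u_j(p)-\pi_p)$ and $U_{jp}=\varphi(u_j(p)-\pi_p)$. The first order condition is
\begin{equation}\label{eq-foc}
m\pi_p=\sum_{j\in A}x_{jp}-d .
\end{equation}
So the tolls equal the committee's excess demand per member. In particular $\sum_r\pi_p[r]=0$ and $\|\pi_p\|\le1$. By the implicit function theorem, $\pi_p$ is a smooth function of the vectors $u_j(p)\in\RR^R$. Let $\mu$ be the probability distribution on $G$ with $\mu_p$ proportional to $e^{-\lambda_p}$, where $\lambda_p=\varphi(\pi_p)/\tau$.

\begin{claim}\label{claim-tolls}
For every committee and all reports, $\sum_p\mu_p\|\pi_p\|=O(\varepsilon)$.
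\end{claim}

\begin{proof}
By Theorem \ref{thm-AS} in Appendix \ref{app-tools}, the committee has an envy-free outcome $(p^*,f^*)$ in the house with capacities $d$. Take $p\in G$ with $\|p-p^*\|\le1/n$. At $p$, the room $f^*(j)$ is within $\tau$ of the best one for every $j\in A$.

We show that $\|\pi_p\|=O(\varepsilon)$. Assume $\pi_p\neq0$, sort its coordinates, let $g$ be the largest gap between consecutive ones, and let $T$ be the set of rooms above this gap. Since the coordinates sum to zero, $\|\pi_p\|\le kg$ and
\[\sum_{r\in T}\pi_p[r]=\frac1k\sum_{r\in T,\,s\notin T}(\pi_p[r]-\pi_p[s])\ge g/2 .\]
Exactly $\sum_{r\in T}d[r]$ members have $f^*(j)\in T$. Every other member has $x_{jp}[r]\le e^{1-g/\tau}$ for $r\in T$. So (\ref{eq-foc}) gives $g/2\le ke^{1-g/\tau}$, and hence $g\le\max\{\varepsilon,2ke/n\}$.

It follows that $\min_q\lambda_q=O(\log n)$. For every $q$ we have $\lambda_q\le\min_{q'}\lambda_{q'}-\log\mu_q$, and the entropy of $\mu$ is at most $\log|G|=O(\log n)$. Thus $\sum_q\mu_q\lambda_q=O(\log n)$. Finally, $\|\pi_q\|\le k\max_r\pi_q[r]\le k\tau\lambda_q$.
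\end{proof}

\noindent\emph{The vote.}
For $j\in A$, $p\in G$ and a pair $e=\{r,s\}$ of distinct rooms, let
\[a^e_{jp}=x_{jp}[r]\,x_{jp}[s],\qquad \ell^e_{jp}=\frac{a^e_{jp}}{m\tau+\sum_{l\in A}a^e_{lp}},\qquad \ell_{jp}=\sum_e\ell^e_{jp}.\]
One may think of $\ell^e_{jp}$ as the share of $j$ among the members who hesitate between $r$ and $s$. We have
\begin{equation}\label{eq-ell}
\sum_{j\in A}\ell_{jp}\le k^2,\qquad \ell_{jp}\le\frac1{m\tau}\le\tau .
\end{equation}
Also $|U_{jp}|\le B'$, where $B'=B+1+\log k$. Put $\eta=1/(8k^2B')$ and
\begin{equation}\label{eq-theta}
\theta_{pq}=\frac12+\eta\sum_{j\in A}\ell_{jp}(U_{jp}-U_{jq})\in\left[\tfrac14,\tfrac34\right].
\end{equation}
The main stage draws $p$ and $q$ independently from $\mu$. It selects $p$ as the price vector with probability $\theta_{pq}$, and $q$ otherwise. The selected vector has distribution
\[\nu_p=\sum_q\mu_p\mu_q(\theta_{pq}+1-\theta_{qp})\in\left[\tfrac12\mu_p,\tfrac32\mu_p\right].\]

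\noindent\emph{Rooms and fees of the committee.}
For $i\in A$ define
\[V_i=\sum_p\nu_pU_{ip}-\frac\eta2\sum_{p,q}\mu_p\mu_q\,\ell_{ip}(U_{ip}-U_{iq})^2 .\]
With the other reports fixed, the formulas above make $V_i$ a smooth function of $u_i\in\RR^{G\times R}$. Let $\Omega$ be the set of $u_i\in\RR^{G\times R}$ such that $|\max_ru_i(p,r)|\le B$ for every $p$. It contains the cube $[-B,B]^{G\times R}$, and the stated bounds on $\ell$, $U$, $\theta$ and $\nu$ hold throughout $\Omega$. Let $\sd_{ip}(z)$ be the standard deviation of $z[r]$ when $r$ is drawn from $x_{ip}$. The next claim is proved in Appendix \ref{app-convex}.

\begin{claim}\label{claim-convex}
There is $\Lambda\ge1$, depending only on $k$ and $K$, such that if $\tau\le1$ then at every point of $\Omega$ the Hessian of $V_i$ is positive semidefinite and, for every $\xi\in\RR^{G\times R}$,
\begin{equation}\label{eq-grad}
\nabla V_i\cdot\xi=\sum_p\nu_p\,x_{ip}\cdot\xi(p)+O\Big(\sum_p\mu_p\min\big\{\sd_{ip}(\xi(p)),\ \ell_{ip}\|\xi(p)\|/\tau\big\}\Big).
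\end{equation}
\end{claim}

Let $y_i=\nabla V_i(u_i)$. Taking for $\xi$ the indicator of $\{p\}\times R$ in (\ref{eq-grad}) gives $\sum_ry_i(p,r)=\nu_p$, because all the standard deviations vanish. Moreover $y_i(p,r)\ge0$. Indeed, since $k\ge2$, the ray obtained by decreasing the single coordinate $u_i(p,r)$ stays in $\Omega$. Along this ray $V_i$ is convex and bounded, and therefore non-increasing.

If $p$ is selected, each member $i$ independently receives room $r$ with probability $y_i(p,r)/\nu_p$. No room overflows, since $m\le\cmin$. The \emph{fee} of $i$ is $t_i=y_i\cdot u_i-V_i(u_i)$. If her type is $u_i$ and she reports $\hat u_i$, her expected utility in the main stage minus her fee is
\[V_i(\hat u_i)+\nabla V_i(\hat u_i)\cdot(u_i-\hat u_i).\]
Since $V_i$ is convex on the cube, this is maximized at $\hat u_i=u_i$.

\begin{claim}\label{claim-fees}
For every committee, all reports and every $i\in A$, both $|t_i|$ and the expected envy of $i$ in the main stage are $O(\varepsilon)$.
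\end{claim}

\begin{proof}
We have $u_i(p,r)=U_{ip}+\pi_p[r]+\tau\log x_{ip}[r]$. Hence $\sd_{ip}(u_i(p))=O(\tau+\|\pi_p\|)$, and the three numbers $x_{ip}\cdot u_i(p)$, $U_{ip}$ and $\max_ru_i(p,r)$ differ by $O(\tau+\|\pi_p\|)$. By (\ref{eq-ell}), $V_i=\sum_p\nu_pU_{ip}+O(\tau)$. Now (\ref{eq-grad}) with $\xi=u_i$ and Claim \ref{claim-tolls} show that $y_i\cdot u_i$, $V_i$ and $\sum_p\nu_p\max_ru_i(p,r)$ differ by $O(\varepsilon)$.
\end{proof}

\noindent\emph{Rooms and fees of the outsiders.}
Draw independent standard Gumbel variables $g_j[r]$ (see Appendix \ref{app-tools}). After the committee is placed, the outsiders are served in the order of their indices. Outsider $j$ receives the room that maximizes
\begin{equation}\label{eq-choice}
u_j(p,r)-\pi_p[r]+\tau g_j[r]
\end{equation}
among the rooms that are not yet full. Her fee $t_j$ is the expectation of $\pi_p[r]-\tau g_j[r]$ at the room she receives, given the committee and the reports. The last outsider, who has no choice, is an exception and has fee $0$. An outsider's report affects neither the prices, nor the tolls, nor the set of rooms open to her. So truth-telling maximizes her expected utility in the main stage minus her fee. By Claim \ref{claim-tolls}, $|t_j|=O(\varepsilon)$.

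\medskip
\noindent\emph{The settlement.}
Credit the fees of the committee members to the first $m$ outsiders, one to each, and credit the fee of each outsider to the next outsider. The amount credited to an agent does not depend on her own report. Let $T_i$ be the fee of agent $i$ minus her credit. Then $\sum_iT_i=0$, and there is $\kappa=O(\varepsilon)$, independent of the committee and the reports, such that $|T_i|\le\rho\kappa$ for all $i$. As $n$ is large, $\kappa<1$.

With probability $1-\kappa$ the mechanism carries out the main stage, without charging any fees. With probability $\kappa$ it selects the price vector $v_1$ and puts each agent $i$ in room $1$ with probability
\[\frac{c[1]}n+\frac{1-\kappa}{\kappa}\,T_i .\]
These numbers lie in $[0,1]$, because $\rho\le c[1]/n\le1-\rho$, and they sum to the integer $c[1]$. They are therefore the marginals of a lottery over sets of $c[1]$ agents. The other agents fill the free rooms in any way. By (\ref{eq-norm}), the expected utility of agent $i$ given the committee is
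\[(1-\kappa)\big(\text{expected utility in the main stage}-T_i\big)-\kappa c[1]/n .\]
We have seen that truth-telling maximizes this. Hence the mechanism is strategy-proof.

\medskip
\noindent\emph{The envy.}
Call the maximizer of (\ref{eq-choice}) over all rooms the \emph{first choice} of outsider $j$, and call her \emph{displaced} if she does not receive it.

\begin{claim}\label{claim-displaced}
The expected number of displaced outsiders in the main stage is $O(n\varepsilon)$.
\end{claim}

\begin{proof}
Let $W[r]$ be the number of members placed in $r$ plus the number of outsiders whose first choice is $r$. List the rooms in the order in which they become full, and let $n_l$ be the number of outsiders turned away from the $l$th room, their first choice. An occupant of that room who is not counted in its coordinate of $W$ was turned away from an earlier room. So $n_l\le\|W-c\|+n_1+\cdots+n_{l-1}$, and at most $2^k\|W-c\|$ outsiders are displaced.

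Given $A$ and the selected $p$, the vector $W$ is a sum of $n$ independent random unit vectors, so its expected distance from its mean is $O(\sqrt n)$. Outsider $j$ contributes $x(u_j(p)-\pi_p)$ to this mean, and member $i$ contributes $y_i(p)/\nu_p$. By (\ref{eq-grad}) with $\xi$ the indicator of $(p,r)$, and by (\ref{eq-ell}),
\[\sum_{i\in A}\big|y_i(p,r)/\nu_p-x_{ip}[r]\big|=O\Big(\sum_{i\in A}\ell_{ip}/\tau\Big)=O(\sqrt n).\]
So the mean is $\sum_{j\in N}x(u_j(p)-\pi_p)+O(\sqrt n)$. By (\ref{eq-foc}) it is within $O(n\|\pi_p\|+n\Gamma+\sqrt n)$ of $c$, where
\[\Gamma=\max_{q\in G,\ \|\pi\|\le1}\Big\|\frac1n\sum_{j\in N}x(u_j(q)-\pi)-\frac1m\sum_{j\in A}x(u_j(q)-\pi)\Big\| .\]
The map $x$ is $(2/\tau)$-Lipschitz, so restricting the coordinates of $\pi$ to multiples of $1/n$ changes $\Gamma$ by $O(1/\sqrt n)$. This leaves polynomially many pairs $(q,\pi)$. Hoeffding's inequality for the random set $A$ and a union bound give $\EE\Gamma=O(\sqrt{\log n/n})$. Together with Claim \ref{claim-tolls} we obtain $\EE\|W-c\|=O(n\varepsilon)$.
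\end{proof}

An outsider who receives her first choice has envy at most $2\|\pi_p\|+2\tau\|g_j\|$, whose expectation is $O(\varepsilon)$. Members are covered by Claim \ref{claim-fees}. A displaced outsider, and any agent in the settlement stage, has envy at most $2B$. By Claim \ref{claim-displaced} and the choice of $\kappa$, the expected total envy is $O(n\varepsilon)=O(\sqrt n\log n)$.
\end{proof}

\section{Variations of the problem}\label{sec-var}

\subsection{Cake cutting and chore division}

Azrieli and Shmaya also prove existence when $p[r]$ is desirable \cite[Proposition 1]{AS}. It may be the length of the piece of cake given to a group of $c[r]$ agents, or the compensation attached to a chore. For this setting we replace (U2) and (U3) with

\medskip
\noindent (U2$^*$) If $p[r]=0$ then $u(p,r)<\max_su(p,s)$.\\
(U3$^*$) $u(v_r,r)\ge u(v_r,s)+1$ whenever $s\ne r$.
\medskip

\noindent Let $c_{\max}=\max_rc[r]$. Once again a constant mechanism is optimal, but it now satisfies only one group.

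\begin{proposition}
Under assumptions (U1), (U2$^*$) and (U3$^*$), Theorem \ref{thm-count} holds with $n-c_{\max}$ in place of $\cmin$.
\end{proposition}

\begin{proof}
Giving the whole cake to a fixed group of size $c_{\max}$ leaves no member of that group envious.

For the lower bound, note that the proof of Claim \ref{claim-miss} applies to the present set of types without change. Choose $a_1,\ldots,a_J\in[1/2,1]^R$ such that, for every two rooms $r\ne s$, the $J$ ratios $a_j[r]/a_j[s]$ are distinct. Let $b(p,r)=(4p[r]-3)^+$ and $g_j(p,r)=a_j[r]p[r]$, and let $Z_j$ be the non-empty closed set on which $g_j(p,\cdot)$ has more than one maximizer. The maximum is positive, so a tie between maximizers $r$ and $s$ determines $a_j[r]/a_j[s]$. Thus the claim applies with $L=k^2$.

If $p[r]>3/4$ then $r$ is the unique maximizer of $g_j(p,\cdot)$, so $b+\delta g_j$ and $g_j$ always have the same maximizers. At the profile given by the claim, all agents therefore have the same unique favorite unless $p\in Z_j$. The expected number of envious agents is at least $(1-(k^2+1)/J)(n-c_{\max})$.
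\end{proof}

\subsection{Dropping assumption (U3)}

The existence theorem does not need (U3), whereas our mechanism relies on it to collect fees. Without it, envy per agent cannot be made small in the houses covered by Theorem \ref{thm-upper}.

\begin{proposition}
Assume only (U1) and (U2), and let $\cmin\ge25$. Then every strategy-proof mechanism has $\EE\Env\ge\cmin/(1080k)$ at some profile.
\end{proposition}

\begin{proof}
Repeat the proof of Theorem \ref{thm-lower} with $b=0$ and $h=\lfloor\cmin/5\rfloor$. Then $\beta=0$, and (\ref{eq-key}) gives the bound.
\end{proof}

\section{Final comments}\label{sec-final}

\subsection{Comparisons across prices}
Suppose that $\max_ru_i(p,r)$ does not depend on $p$, for every $i$. Then any mechanism that selects an envy-free outcome for the reports is strategy-proof, since it gives a truthful agent her highest possible utility. The lower bounds thus come from the way agents rank price vectors, which is the part of their preferences that plays no role in existence.

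\subsection{Side payments}
The proof of Claim \ref{claim-miss} uses incentives only through (\ref{eq-mon}). Payments that enter utility additively cancel in that inequality. Theorem \ref{thm-count} therefore remains true if the mechanism may make arbitrary payments of this kind, even when they are unbalanced and are disregarded in computing envy.

\subsection{Monotone preferences}
Our examples contain agents who sometimes prefer a higher price for their own room. The model allows this, and it is plausible when prices signal quality or select neighbors. We do not know the optimal guarantees when such preferences are excluded.

\subsection{The remaining gap}
Theorems \ref{thm-lower} and \ref{thm-upper} differ by a factor of order $\log n$, and we do not know whether any logarithmic factor is necessary. We have not tried to optimize the dependence on $k$, and the upper bound does not cover houses in which the smallest room holds a vanishing fraction of the agents.

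\appendix

\section{Results used in the proofs}\label{app-tools}

\begin{theorem}\label{thm-AS}\cite[Theorem 1]{AS}
Let the capacities be positive integers that sum to the number of agents. For each agent $i$ and each $p\in\Delta(R)$, let $L_i(p)$ be a non-empty set of rooms that contains every $r$ with $p[r]=0$. Assume that the sets $\{p:r\in L_i(p)\}$ are closed. Then there is an outcome $(p^*,f^*)$ with $f^*(i)\in L_i(p^*)$ for all $i$.
\end{theorem}

We also use two standard facts from probability. If the variables $g[r]$ are independent with the Gumbel distribution function $\exp(-e^{-s})$, then the maximizer of $z[r]+\tau g[r]$ is almost surely unique and has distribution $x(z)$ \cite{McF}. If $m$ numbers are sampled without replacement from a finite population of numbers in $[0,1]$, then their average differs from the population average by $s$ or more with probability at most $2e^{-2ms^2}$ \cite{Hoe}.

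\section{Proof of Claim \ref{claim-convex}}\label{app-convex}

Fix $i\in A$, a point $u_i\in\Omega$ and a direction $\xi$. Primes denote derivatives along $u_i+t\xi$ at $t=0$, and $j$ ranges over $A$. In this appendix the constants in $O(\cdot)$ depend only on $k$ and $K$, and not on $\Lambda$. We use only that $\Lambda\ge1$, $\tau\le1$ and $m\tau^2=\Lambda^2$.

In the first two steps we fix $p\in G$ and omit it from the notation, writing $\xi$ for $\xi(p)$. For $e=\{r,s\}$ with $r<s$ let $\chi_e=\bfone_r-\bfone_s$. The Hessian of $\varphi$ at $u_j-\pi$ is
\[H_j=\frac1\tau\sum_ea_j^e\,\chi_e\chi_e^{\top},\qquad\text{and}\qquad z^\top H_jz=\frac{\sd_j(z)^2}\tau\le\frac{\|z\|^2}\tau .\]
Let $\delta_e=|\xi[r]-x_i\cdot\xi|+|\xi[s]-x_i\cdot\xi|$, and put
\[Q=\xi^\top H_i\xi,\qquad S=\frac1\tau\sum_e\ell_i^e\delta_e .\]
Since $\ell^e_i\le a_i^e/(m\tau)$ and $\sum_ea_i^e\delta_e^2\le2\sd_i(\xi)^2=2\tau Q$, we have
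\begin{equation}\label{eq-S}
\frac1{\tau^2}\sum_e\ell_i^e\delta_e^2\le\frac{2Q}{\Lambda^2},\qquad\text{and so}\qquad S^2\le\frac{2\ell_iQ}{\Lambda^2}\le\frac{2Q}{\Lambda^2}
\end{equation}
by the Cauchy--Schwarz inequality. From (\ref{eq-S}), $\ell_i\le\tau$ and $\delta_e\le4\|\xi\|$ we also get
\begin{equation}\label{eq-S2}
S\le\min\big\{\sqrt2\,\sd_i(\xi),\ 4\ell_i\|\xi\|/\tau\big\}.
\end{equation}

\medskip
\noindent\emph{Step 1: The tolls.} We show that
\begin{equation}\label{eq-pi}
\|\pi'\|\le2\tau S,\qquad \|\pi''\|=O(\tau Q/\Lambda^2).
\end{equation}
Let $M=mI+\sum_jH_j$. Differentiating (\ref{eq-foc}) gives $M\pi'=H_i\xi$. Consider $z=M^{-1}\chi_e$. This vector is non-zero and its coordinates sum to zero. The vector $Mz$ is positive at a largest coordinate of $z$ and negative at a smallest one, so these coordinates are $r$ and $s$ respectively. Hence $\|z\|\le z[r]-z[s]$. Moreover,
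\[z[r]-z[s]=z^\top Mz\ge\Big(\frac m2+\frac1\tau\sum_ja_j^e\Big)(z[r]-z[s])^2,\]
so $\|z\|\le2\tau/(m\tau+\sum_ja_j^e)$. Expanding $H_i\xi$ in the vectors $\chi_e$ gives $\|\pi'\|\le2\sum_e\ell_i^e|\chi_e\cdot\xi|\le2\tau S$.

Let $\zeta_j=(u_j-\pi)'$, which is $\xi-\pi'$ for $j=i$ and $-\pi'$ otherwise, and let $q_j=\zeta_j^\top H_j\zeta_j\ge0$. Using $H_i\xi=M\pi'$,
\begin{equation}\label{eq-q}
\sum_jq_j=Q-2\pi'^\top M\pi'+\pi'^\top(M-mI)\pi'\le Q .
\end{equation}
Direct differentiation gives
\begin{equation}\label{eq-logx}
(\log x_j[r])'=\frac{\zeta_j[r]-x_j\cdot\zeta_j}\tau,\qquad(\log x_j[r])''=\frac{x_j\cdot\pi''-\pi''[r]-q_j}\tau,
\end{equation}
and therefore
\[x_j''[r]+(H_j\pi'')[r]=\frac{x_j[r](\zeta_j[r]-x_j\cdot\zeta_j)^2}{\tau^2}-\frac{x_j[r]\,q_j}\tau .\]
Both fractions lie in $[0,q_j/\tau]$. Summing over $j$, and using $\sum_jx_j''=m\pi''$ and (\ref{eq-q}), we get $\|M\pi''\|\le Q/\tau$. The eigenvalues of $M$ are at least $m$, so $\|\pi''\|\le\sqrt k\,Q/(m\tau)$. This proves (\ref{eq-pi}).

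\medskip
\noindent\emph{Step 2: Utilities and voting weights.}
We have $U_j'=x_j\cdot\zeta_j$ and $U_j''=q_j-x_j\cdot\pi''$. Also $q_j\le\|\pi'\|^2/\tau$ for $j\ne i$, while $q_i\ge Q/2-\|\pi'\|^2/\tau$. Similarly, $|\lambda'|\le\|\pi'\|/\tau$ and $|\lambda''|\le\|\pi'\|^2/\tau^2+\|\pi''\|/\tau$. So (\ref{eq-S}) and (\ref{eq-pi}) give
\begin{gather}
U_i'=x_i\cdot\xi+O(S),\qquad U_i''\ge Q/2-O(Q/\Lambda^2),\label{eq-Ui}\\
|\lambda'|+|U_j'|=O(S),\qquad|\lambda''|+|U_j''|=O(Q/\Lambda^2)\qquad(j\ne i).\label{eq-Uj}
\end{gather}

Now fix $e$. By (\ref{eq-logx}) and (\ref{eq-pi}), $|(\log a_j^e)'|$ is at most $8S$ for $j\ne i$ and at most $\delta_e/\tau+8S$ for $j=i$. Also $|(\log a_j^e)''|\le(4\|\pi''\|+2q_j)/\tau$. Recall that $\sum_j\ell_j^e\le1$ and $\ell^e_j\le1/(m\tau)$. With $Z=m\tau+\sum_ja_j^e$, it follows from (\ref{eq-S}), (\ref{eq-pi}) and (\ref{eq-q}) that
\begin{align*}
\sum_j\frac{|(a_j^e)'|}Z&=\sum_j\ell_j^e\,|(\log a_j^e)'|\le9S,\\
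\sum_j\frac{|(a_j^e)''|}Z&\le\sum_j\ell_j^e\Big(|(\log a_j^e)'|^2+|(\log a_j^e)''|\Big)=O(Q/\Lambda^2).
\end{align*}
These two sums also bound $|Z'|/Z$ and $|Z''|/Z$. Applying the quotient rule to $\ell_j^e=a_j^e/Z$ and summing over $j$ and $e$, we obtain
\begin{equation}\label{eq-dell}
\sum_j|\ell_j'|=O(S),\qquad\sum_j|\ell_j''|=O(Q/\Lambda^2).
\end{equation}

\medskip
\noindent\emph{Step 3: The first derivative of $V_i$.}
We restore the index $p$, and use a bar for averages with respect to $\mu$, as in $\overline S=\sum_p\mu_pS_p$. Write $U_p=U_{ip}$, $\ell_p=\ell_{ip}$ and $D_{pq}=U_p-U_q$. Let $\tilde\theta_{pq}$ be the expression (\ref{eq-theta}) without the term $j=i$. Then
\[V_i=\sum_{p,q}\Big(\alpha_{pq}U_p+\beta_{pq}U_q+\tfrac12\gamma_{pq}D_{pq}^2\Big),\]
where
\[\alpha_{pq}=\mu_p\mu_q\tilde\theta_{pq},\qquad\beta_{pq}=\mu_p\mu_q(1-\tilde\theta_{pq}),\qquad\gamma_{pq}=\eta\mu_p\mu_q\ell_p .\]
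With these coefficients held fixed, the partial derivative of this sum with respect to $U_p$ is $\nu_p$.

We have $(\log\mu_p)'=\overline{\lambda'}-\lambda_p'$ and $(\log\mu_p)''=\overline{\lambda''}-\lambda_p''-\operatorname{Var}_\mu(\lambda')$. So by (\ref{eq-Uj}) and (\ref{eq-S}),
\[\mu_p'=O\big(\mu_p(S_p+\overline S)\big),\qquad\mu_p''=O\big(\mu_p(Q_p+\overline Q)/\Lambda^2\big).\]
By (\ref{eq-ell}), (\ref{eq-Uj}) and (\ref{eq-dell}), the bounded quantities $\tilde\theta_{pq}$ and $\ell_p$ have first derivatives $O(S_p+S_q)$ and second derivatives $O((Q_p+Q_q)/\Lambda^2)$. Here and below, products of two first derivatives are bounded using (\ref{eq-S}). Thus each of $\alpha_{pq},\beta_{pq},\gamma_{pq}$ has first and second derivatives
\begin{equation}\label{eq-coef}
O\big(\mu_p\mu_q(S_p+S_q+\overline S)\big)\qquad\text{and}\qquad O\big(\mu_p\mu_q(Q_p+Q_q+\overline Q)/\Lambda^2\big).
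\end{equation}
Since $|U_p|\le B'$, we get $V_i'=\sum_p\nu_pU_p'+O(\overline S)$. Together with (\ref{eq-Ui}) and (\ref{eq-S2}) this proves (\ref{eq-grad}).

\medskip
\noindent\emph{Step 4: The second derivative of $V_i$.}
Differentiating twice,
\begin{align*}
V_i''={}&\sum_p\nu_pU_p''+\sum_{p,q}\gamma_{pq}(U_p'-U_q')^2\\
&+2\sum_{p,q}\Big(\alpha_{pq}'U_p'+\beta_{pq}'U_q'+\gamma_{pq}'D_{pq}(U_p'-U_q')\Big)\\
&+\sum_{p,q}\Big(\alpha_{pq}''U_p+\beta_{pq}''U_q+\tfrac12\gamma_{pq}''D_{pq}^2\Big).
\end{align*}
By (\ref{eq-Ui}) the first sum is at least $\overline Q/4-O(\overline Q/\Lambda^2)$, and by (\ref{eq-coef}) the last one is $O(\overline Q/\Lambda^2)$. Put $\omega_p=U_p'-\overline{U'}$. Since $\overline\omega=0$, the second sum equals $\eta Y$, where
\[Y=\overline{\ell\omega^2}+\overline{\ell}\cdot\overline{\omega^2}.\]
Because $\sum_{p,q}(\alpha_{pq}+\beta_{pq})$ is identically $1$, we may replace $U'$ by $\omega$ in the third sum. By (\ref{eq-coef}) that sum is then $O\big(\overline{S|\omega|}+\overline S\cdot\overline{|\omega|}\big)$. The bound $S_p\le\sqrt{2\ell_pQ_p}/\Lambda$ from (\ref{eq-S}) and the Cauchy--Schwarz inequality show that each of these two terms is at most $(2\overline QY)^{1/2}/\Lambda$. Altogether,
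\[V_i''\ge\frac{\overline Q}4+\eta Y-O\left(\frac{\overline Q+Y}{\Lambda}\right).\]
This is non-negative once $\Lambda$ is large enough in terms of $k$ and $K$. \qed

\end{document}
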